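# Regularizers for Overparameterized Models: Implicit Bias Is Almost Always Explicit

Claude

*Autonomous unpublished manuscript*

## Abstract

The implicit bias of a training algorithm is usually described by a *regularizer*, a data-independent function that the algorithm minimizes among the parameters fitting the training set. Such descriptions are known for special architectures and training regimes. For ReLU networks, exact descriptions valid on all datasets are impossible in general. This leaves open whether a regularizer can describe neural network training approximately, on typical data.

We show that it can. Consider an analytic network with $d$ inputs and a fully connected first layer that is able to fit $N+d+1$ examples. For *every* interpolating algorithm that ignores the order of the examples, one regularizer reproduces the output to any prescribed accuracy on almost every dataset of size at most $N$. The regularizer can be a *polynomial* if a small failure probability is allowed. The same holds for ReLU networks under a nondegeneracy condition. For linear regression, we determine exactly which interpolating algorithms have a regularizer in this sense. We also show that, given many weak features, minimum-complexity interpolation can match the risk of any learner. These are existence results, and the regularizers may be very complicated.

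## 1 Introduction

An overparameterized model can fit its training set in many ways, and the training algorithm decides which fit is returned. Since Neyshabur et al. (2015), a central goal has been to express this choice as an optimization problem,

$$\text{output}\ \in\ \arg\min_\theta R(\theta)\quad\text{subject to}\quad f_\theta(x_i)=y_i,\quad i=1,\dots,n, \tag{1}$$

where $R$ may depend on the architecture and the algorithm, but not on the training set.

This program has succeeded where the dynamics have special structure. Examples are mirror descent on linear models (Gunasekar et al., 2018), certain linear networks (Woodworth et al., 2020; Azulay et al., 2021), and commuting parametrizations (Li et al., 2022). Approximate descriptions of nonlinear networks are available in the lazy regime (Chizat et al., 2019) and for orthogonal inputs (Boursier et al., 2022).

Outside these cases, the evidence has been negative. Norms do not describe matrix factorization (Razin and Cohen, 2020; Li et al., 2021). Vardi and Shamir (2021) proved that no nontrivial function describes gradient flow on simple ReLU networks. Their theorem asks for (1) to hold exactly and on every dataset. It leaves the following question open: *does some regularizer describe the training of a nonlinear network approximately, on typical datasets?*

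We answer this question for overparameterized regression. Table 1 summarizes the guarantees.

**Table 1.** Imitating an algorithm under Assumptions 1 and 2. Here $\epsilon,\delta>0$ are arbitrary.

| regularizer | error | probability | achievable |
|---|---|---|---|
| coercive polynomial | $\epsilon$ | $1-\delta$ | always (Theorem 2) |
| bounded Borel | $\epsilon$ | $1$ | always (Theorem 2) |
| bounded Borel, via minimizing sequences | $0$ | $1$ | always (Theorem 2) |
| continuous and coercive | $\epsilon$ | $1$ | not always (Proposition 4) |
| arbitrary, with the minimum attained | $0$ | above $3/4$ | not always (Proposition 4) |

**Contributions.** First, we show that **identifiability suffices for a regularizer**. The condition is that, near the output of the algorithm, a tangent space of the solution set determines both the solution set and the output. The proof uses no property of the training dynamics. It adapts the Venetian blind construction of geometric measure theory (Davies, 1952; Falconer, 1986) to curved solution sets of any codimension.

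Second, we show that **on analytic networks, every order-independent interpolating algorithm has a regularizer**. Depth, initialization and stepsize are unrestricted. The network only needs the capacity to fit $d+1$ more examples than it receives, and this margin cannot be lowered to $d-1$. We also treat ReLU networks.

Third, we show that **in linear regression, an interpolating algorithm has a regularizer if and only if its output is determined by the solution set**. Combined with benign overfitting, this lets one regularizer match any given learner across a whole class of Gaussian problems.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $B(\theta,\epsilon)$ for an open ball, and $|E|$ for Lebesgue measure. A function is *coercive* if it tends to infinity as $\|\theta\|\to\infty$.

## 2 Preliminaries

**Models.** A model is a continuous real function $f_\theta(x)$ of $(\theta,x)\in\mathbb R^p\times\mathbb R^d$. We assume that there are finitely many $C^\infty$ functions $f^1,\dots,f^\nu$ on this space such that, at each point, $f$ equals one of them. Smooth models have $\nu=1$. For a ReLU network, the pieces are the polynomials obtained by freezing each unit on or off.

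A dataset $S=(X,y)$ consists of inputs $X=(x_1,\dots,x_n)$ and labels $y\in\mathbb R^n$. Its prediction map, *solution set* and training loss are

$$F_X(\theta):=(f_\theta(x_i))_{i\le n},\qquad M_S:=\{\theta:F_X(\theta)=y\},\qquad \mathcal L_S(\theta):=\tfrac1n\|F_X(\theta)-y\|^2 .$$

The *branches* of $F_X$ are the smooth maps $F_X^\pi(\theta):=(f^{\pi_i}_\theta(x_i))_{i\le n}$ for $\pi\in\{1,\dots,\nu\}^n$. We write $DF_X$ for the Jacobian in $\theta$.

**Data.** Fix a maximal sample size $N<p$. For each $n\le N$, fix a probability law $\mu_n$ on datasets of size $n$. Every probability statement below is made for each $n\le N$, with the same regularizer for all $n$.

**Assumption 1** (noisy labels). Under $\mu_n$, the conditional law of $y$ given $X$ has a Lebesgue density.

Any amount of Gaussian label noise ensures this. The examples need not be independent.

**Algorithms.** An *algorithm* is a Borel map $\mathcal A$ from datasets to $\mathbb R^p\cup\{\perp\}$ such that $\mathcal A(S)\in M_S$ whenever $\mathcal A(S)\ne\perp$. The isolated point $\perp$ records a failure to converge to an interpolator, so no convergence guarantee is needed.

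An algorithm is *symmetric* if permuting the examples does not change its output. The limits of full-batch gradient descent, momentum and Adam from a fixed initialization are symmetric. So is the limit of stochastic gradient descent run with a fixed seed on the sorted dataset.

**Regularizers.** A function $R:\mathbb R^p\to\mathbb R$ *$\epsilon$-imitates* $\mathcal A$ on $S$ if either $\mathcal A(S)=\perp$ or

$$\emptyset\ \ne\ \arg\min_{\theta\in M_S}R(\theta)\ \subset\ B(\mathcal A(S),\epsilon).$$

All minimizers must be close to the output, so tie-breaking cannot help the regularizer.

Problem (1) sees the data only through $M_S$, which gives a necessary condition. Call $\mathcal A$ *invariant* if there is a set of probability one on which $M_S=M_{S'}$ implies $\mathcal A(S)=\mathcal A(S')$.

**Proposition 1** (a necessary condition). *Suppose that $\mathcal A\neq\perp$ almost surely, and that for all $\epsilon,\delta>0$ some regularizer $\epsilon$-imitates $\mathcal A$ with probability at least $1-\delta$. Then $\mathcal A$ is invariant.*

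*Proof.* Choose $R_j$ for $\epsilon=\delta=2^{-j}$. By Borel–Cantelli, on almost every dataset all but finitely many $R_j$ succeed. Two such datasets with $M_S=M_{S'}$ satisfy $\|\mathcal A(S)-\mathcal A(S')\|\le2^{1-j}$ for all large $j$. ∎

## 3 Identifiability suffices for a regularizer

Our sufficient condition is a local form of invariance.

**Assumption 2** (identifiability). For each $n\le N$ there is a Borel set $\Omega_n$ of probability one with the following property. For every $S=(X,y)\in\Omega_n$ with $\mathcal A(S)\ne\perp$, the output $\mathcal A(S)$ is a limit of points $\theta\in M_S$ such that:

- (a) $f$ is smooth near each $(\theta,x_i)$, and $DF_X(\theta)$ has rank $n$;
- (b) whenever $S'=(X',y')\in\Omega_n$ has a branch with $F^\pi_{X'}(\theta)=y'$ and $\ker DF^\pi_{X'}(\theta)=\ker DF_X(\theta)$, we have $M_{S'}=M_S$ and $\mathcal A(S')=\mathcal A(S)$.

We call such points $\theta$ *identifying* for $S$. Sections 4 and 5 verify the assumption for specific models.

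**Theorem 2** (existence of a regularizer). *Under Assumptions 1 and 2, the following hold.*

1. *For all $\epsilon,\delta>0$ there are a nonnegative coercive polynomial $R$ and a number $\lambda_0>0$ such that, with probability at least $1-\delta$, $R$ $\epsilon$-imitates $\mathcal A$. On the same event, if $\mathcal A(S)\neq\perp$, then for all $0<\lambda\le\lambda_0$ every global minimizer of $\mathcal L_S+\lambda R$ lies in $B(\mathcal A(S),\epsilon)$.*
2. *For every $\epsilon>0$, some bounded Borel function $R$ $\epsilon$-imitates $\mathcal A$ almost surely.*
3. *There is a bounded Borel function $R$ such that, for almost every $S$ with $\mathcal A(S)\ne\perp$, every minimizing sequence for $R$ on $M_S$ converges to $\mathcal A(S)$.*

**A set that selects the output.** All three parts follow from one lemma. A *plate* is a compact parallelepiped in $\mathbb R^p$. Call a set $K$ *$\epsilon$-correct* for $\mathcal A$ on $S$ if

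$$\begin{cases}\emptyset\ne K\cap M_S\subset B(\mathcal A(S),\epsilon)&\text{when }\mathcal A(S)\ne\perp,\\ K\cap M_S=\emptyset&\text{when }\mathcal A(S)=\perp.\end{cases}$$

**Lemma 3** (selecting sets). *Under Assumptions 1 and 2, for all $n\le N$ and $\epsilon,\delta>0$, some finite union of $n$-dimensional plates is $\epsilon$-correct for $\mathcal A$ with $\mu_n$-probability at least $1-\delta$.*

The proof is in Appendix A. A small plate placed across $M_S$ near $\mathcal A(S)$ meets the solution sets of all nearby datasets. However, it also meets many solution sets that pass by in other directions and whose outputs lie far away. We therefore cut the plate into small slats, tilt them slightly, and repeat. The wanted solution sets are caught at every stage. Each unwanted direction sees the slats almost edge-on at some stage, so few labels produce an unwanted intersection.

*Proof of Theorem 2.* A smooth image in $\mathbb R^n$ of a plate of dimension less than $n$ is a null set. By Assumption 1, a dataset of size $n$ therefore satisfies

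$$M_S\cap\Pi=\emptyset\ \text{ almost surely, for each fixed plate $\Pi$ of dimension less than $n$.} \tag{2}$$

*Part 1.* For each $n$, take $K_n$ from Lemma 3 with failure probability $\delta/2$. Consider a dataset of size $n$ such that $\mathcal A(S)\neq\perp$, $K_n$ is correct, and $M_S$ misses $K_1,\dots,K_{n-1}$. The closed set $M_S\setminus B(\mathcal A(S),\epsilon)$ has positive distance from the compact set $K_1\cup\dots\cup K_n$. Discarding probability $\delta/4$, we may assume that this distance is at least a fixed $\rho>0$. Define

$$R_0(\theta):=\min\Big\{N+1,\ \min_{j\le N}\big(j+N\operatorname{dist}(\theta,K_j)/\rho\big)\Big\}.$$

Then $R_0\le n$ on the nonempty set $M_S\cap K_n$, and $R_0\ge n+1$ on $M_S\setminus B(\mathcal A(S),\epsilon)$.

Let $B(0,a)$ contain all the $K_j$. By Stone–Weierstrass, some polynomial $Q$ has $|Q^2-R_0|\le1/6$ on $B(0,2a)$. For a large integer $s$, the polynomial

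$$R(\theta):=Q(\theta)^2+(N+1)\big(\|\theta\|/(2a)\big)^{2s}$$

satisfies $R\le R_0+1/3$ on $B(0,a)$ and $R\ge R_0-1/6$ everywhere. Hence $\min_{M_S}R\le n+1/3$, and the compact set

$$C_S:=\{R\le n+1/3\}\setminus B(\mathcal A(S),\epsilon)$$

misses $M_S$. So $R$ $\epsilon$-imitates $\mathcal A$ on $S$.

Comparison with the best interpolator shows that any minimizer of $\mathcal L_S+\lambda R$ has $R\le n+1/3$ and $\mathcal L_S\le\lambda(n+1/3)$. Since $\inf_{C_S}\mathcal L_S>0$, it lies outside $C_S$ for small $\lambda$. Discarding another $\delta/4$ makes the threshold $\lambda_0$ deterministic.

*Part 2.* Fix $n$ and build $K_{n,1},K_{n,2},\dots$ recursively. Call $S$ *settled after $j$ steps* if $\mathcal A(S)=\perp$, or if $M_S$ meets one of $K_{n,1},\dots,K_{n,j}$ and the last one it meets is $\epsilon$-correct for $\mathcal A$ on $S$. For $j\geq0$, let $\mathcal A_j$ equal $\perp$ on these datasets and $\mathcal A$ elsewhere. Being settled is a Borel property that depends only on $M_S$ and $\mathcal A(S)$, so $\mathcal A_j$ satisfies Assumption 2. Obtain $K_{n,j+1}$ by applying Lemma 3 to $\mathcal A_j$ with $\delta=2^{-j}$.

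If $K_{n,j+1}$ is correct for $\mathcal A_j$ on $S$, then $S$ is settled after $j+1$ steps. If $S$ was already settled, correctness also means that $M_S$ misses $K_{n,j+1}$. By Borel–Cantelli, for almost every $S$ with $\mathcal A(S)\neq\perp$, there is a last set $K_{n,j^*}$ that $M_S$ meets, and it is $\epsilon$-correct for $\mathcal A$. Define

$$R(\theta):=\inf\big(\{N+1\}\cup\{n+2^{-j}:n\le N,\ j\ge1,\ \theta\in K_{n,j}\}\big). \tag{3}$$

By (2), the minimizers of $R$ on $M_S$ are almost surely the points of $M_S\cap K_{n,j^*}$.

*Part 3.* Use (3), now with $K_{n,j}$ given by Lemma 3 for $\mathcal A$ and $\epsilon=\delta=2^{-j}$. Almost surely, all but finitely many $K_{n,j}$ are correct. Then $\inf_{M_S}R=n$ by (2). For large $j$, every $\theta\in M_S$ with $R(\theta)<n+2^{-j}$ is within $2^{-j}$ of $\mathcal A(S)$. ∎

**The relaxations are necessary.** Theorem 2 cannot be strengthened by setting $\delta=0$ in part 1 or $\epsilon=0$ in part 2. The following example is proved in Appendix B.

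**Proposition 4** (a hard example). *Let $f_\theta(x)=\theta^\top x$ with $p=d=2$ and $N=1$, and let $(x,y)$ be standard Gaussian. Let $\mathcal A(x,y):=y(x+x^\perp)/\|x\|^2$, where $x^\perp$ is $x$ rotated by $\pi/2$. Then Assumptions 1 and 2 hold, but:*

- *no function $R$ has $\arg\min_{M_S}R=\{\mathcal A(S)\}$ on an event of probability above $3/4$;*
- *no continuous coercive function $\epsilon$-imitates $\mathcal A$ almost surely, however large $\epsilon$ is.*

## 4 Neural network training has a regularizer

On a nonlinear network, the tangent space of the solution set typically reveals the entire training set. Assumption 2 then places no restriction on a symmetric algorithm.

### 4.1 Analytic networks

Consider models with a fully connected first layer,

$$f_\theta(x)=h(Wx+b,\vartheta),\qquad\theta=(W,b,\vartheta), \tag{4}$$

where $h$ is real analytic. This includes feedforward and residual networks of any depth with tanh, sigmoid, softplus or GELU activations. The next theorem is proved in Appendix C.

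**Theorem 5** (analytic networks). *Suppose that the datasets of size $N+d+1$ that the model (4) can fit form a set of positive Lebesgue measure. Suppose that each $\mu_n$ has a Lebesgue density. Then all conclusions of Theorem 2 hold for every symmetric algorithm. In parts 2 and 3, one regularizer works for all such laws $\mu_n$.*

For example, one hidden layer of width $N+d+1$ with a nonpolynomial analytic activation is enough. Such a network fits any $N+d+1$ examples with distinct inputs (Pinkus, 1999, Theorem 5.1).

**The capacity condition is nearly sharp.** The number $N+d+1$ cannot be replaced by $N+d-1$. Take the affine model $w^\top x+b$ with $d\ge2$ and $N=2$. It fits almost every dataset of size $d+1$. Let $\mathcal A(S)$ be the projection of $(\|x_1-x_2\|e_1,0)$ onto $M_S$. Doubling the distance of the two labeled examples from their midpoint preserves $M_S$ and preserves null sets. It changes the output unless $x_1-x_2$ is parallel to $e_1$. So $\mathcal A$ is symmetric but not invariant, and by Proposition 1 it cannot be imitated.

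### 4.2 ReLU networks

Consider a fully connected ReLU network of any depth, with a linear output and biases in every layer. Let $b$ be the bias vector of the first layer. Call $\theta\in M_S$ *nondegenerate* if no hidden preactivation vanishes on a training input and the vectors $\nabla_bf_\theta(x_1),\dots,\nabla_bf_\theta(x_n)$ are linearly independent. With one hidden layer and nonzero output weights, independence means that the matrix of activation patterns has rank $n$.

**Theorem 6** (ReLU networks). *Suppose that Assumption 1 holds and that the inputs are almost surely distinct. All conclusions of Theorem 2 hold for a symmetric algorithm in either of the following cases:*

1. *every output other than $\perp$ is a limit of nondegenerate points of $M_S$;*
2. *the network has one hidden layer, and every output other than $\perp$ has $2N$ hidden units whose parameters are all zero.*

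The proof is in Appendix D. The second case covers every symmetric algorithm for a one-hidden-layer network, once the network is padded with $2N$ idle units.

**Comparison with Vardi and Shamir (2021).** They showed that a regularizer describing gradient flow exactly on all datasets must be trivial for a single ReLU neuron, and can express only balancedness for a single hidden neuron. Their positive result is for a single neuron, where gradient flow minimizes the distance from initialization up to a factor of two.

Theorems 5 and 6 concern networks with spare capacity and allow an arbitrarily small error, so they do not conflict with these negative results. They locate the output itself, for deep networks and arbitrary optimizers. In particular, for the networks of Theorem 5, no impossibility result of this kind can survive both a small tolerance and the removal of a null set of datasets.

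## 5 An exact criterion for linear regression

Now let $f_w(x)=w^\top x$, so that $p=d>N$. Invertible linear combinations of the examples preserve $M_S$, so invariance is a real restriction. It is the only one.

**Theorem 7** (linear regression). *Suppose that Assumption 1 holds and that the $n\times d$ matrix $X$ has rank $n$ almost surely. Then all conclusions of Theorem 2 hold for every invariant algorithm. For algorithms with $\mathcal A\neq\perp$ almost surely, invariance is also necessary.*

*Proof.* A point of $M_S$ and the kernel of $X$ determine the affine space $M_S$. So $\theta=\mathcal A(S)$ is identifying when $\mathcal A$ is invariant. Necessity is Proposition 1. ∎

**Matching any learner by benign overfitting.** With many weak features, neither invariance nor interpolation limits statistical performance. Split $x=(x_h,x_t)\in\mathbb R^k\times\mathbb R^{d-k}$, where $1\le k\le d-n$. Let $\mathbb G$ be the class of problems in which:

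- $(x_h,y)$ is a centered nondegenerate Gaussian vector;
- $x_t\sim\mathcal N(0,\Sigma_t)$ is independent of $(x_h,y)$, with $\Sigma_t\succ0$ and $\operatorname{tr}\Sigma_t=1$.

Write $\Sigma$ for the covariance of $x$, $\tau:=\|\Sigma_t\|$, and $\mathcal E(w)$ for the excess squared risk. A *learner* is any Borel map $\mathcal B$ from $n$ examples of $(x_h,y)$ to $\mathbb R^k$. It need not interpolate or be symmetric. We pad its output with zeros.

**Corollary 8** (instance-wise matching). *For every learner $\mathcal B$ and $\epsilon>0$, there is a bounded Borel regularizer $R$ such that the following holds for every problem in $\mathbb G$. An i.i.d. sample $S$ of $(x,y)$ and an i.i.d. sample $S'$ of $(x_h,y)$, both of size $n$, can be coupled so that, with probability at least $1-3n\sqrt{k\tau}$, the minimum of $R$ on $M_S$ is attained and every minimizer $\hat w$ satisfies*

$$\sqrt{\mathcal E(\hat w)}\le\sqrt{\mathcal E(\mathcal B(S'))+n\tau\,\mathcal L_{S'}(\mathcal B(S'))}+\epsilon\sqrt{\|\Sigma\|}.$$

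The proof is in Appendix E. For an isotropic tail, $\tau=1/(d-k)$, so both terms involving $\tau$ vanish as $d\to\infty$. In that limit, minimum $\ell_2$-norm interpolation acts as ridge regression on $x_h$ (Zhou et al., 2020). Corollary 8 replaces ridge regression by any method, such as early-stopped gradient descent or a Bayes estimator. The regularizer knows which coordinates form the tail, but not the covariance, the signal or the noise level.

## 6 Additional related works

**Limits of regularization.** Dauber et al. (2020) and Kale et al. (2021) constructed stochastic optimization problems on which regularizers fail to account for stochastic gradient descent. They design the loss functions for this purpose. We fix the square loss and a model, and allow any data distribution with a density.

**Recovering a regularizer.** Qian and Qian (2019) gave conditions under which an optimization path of one fixed convex loss is a penalization path. Sonthalia et al. (2024) expressed early stopping in least squares as generalized ridge regression. In both cases the penalty depends on the training data. Rudoler et al. (2026) estimate regularizers of trained networks within chosen parametric families. Theorem 5 shows why some restriction on the family matters: without one, the existence of an approximate regularizer says nothing about the algorithm.

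**Benign overfitting.** The theory of Bartlett et al. (2020) has been extended to other norms, recently by Barzilai and Shamir (2026). Muthukumar et al. (2020) turn an arbitrary estimator into an interpolator by fitting its residuals in a second stage. Corollary 8 uses their idea, and shows that both stages can be carried out by one data-independent regularizer.

**Prescribed projections and identifiability.** Falconer's (1986) digital sundial theorem constructs sets with prescribed linear projections, building on Davies (1952). For linear models, Lemma 3 is essentially a localized form of that theorem. Chang et al. (2023) proved a nonlinear version in the plane. The idea of gradually tilting slats comes from this literature; we prove the form we need in full. Lemma 10 is a real-analytic form of the classical trisecant lemma (see Chiantini and Ciliberto, 2002). That a first-layer gradient reveals its input was observed by Phong et al. (2018).

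## 7 Concluding remarks

On analytic networks with spare capacity, every symmetric interpolating algorithm approximately minimizes a fixed regularizer on almost all datasets. This includes algorithms that generalize badly. An explanation of generalization must therefore use the structure of the regularizer, beyond its existence. Three questions remain.

**Size.** Our construction gives no useful bound on the degree of the polynomial. How large must it be for gradient descent on a given network?

**Structure.** Which algorithms can be imitated by a convex regularizer, or by one that can be minimized efficiently?

**Discrete labels.** Assumption 1 is what makes a small set of unwanted labels unlikely. Classification would need a different argument.

## References

- S. Azulay, E. Moroshko, M. S. Nacson, B. Woodworth, N. Srebro, A. Globerson, D. Soudry. On the implicit bias of initialization shape: beyond infinitesimal mirror descent. *ICML*, 2021.
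- P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.
- D. Barzilai, O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.
- E. Bierstone, P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 1988.
- E. Boursier, L. Pillaud-Vivien, N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. *NeurIPS*, 2022.
- A. Chang, A. McDonald, K. Taylor. Prescribed projections and efficient coverings by curves in the plane. arXiv preprint, 2023.
- L. Chiantini, C. Ciliberto. Weakly defective varieties. *Trans. AMS*, 2002.
- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
- A. Dauber, M. Feder, T. Koren, R. Livni. Can implicit bias explain generalization? Stochastic convex optimization as a case study. *NeurIPS*, 2020.
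- R. O. Davies. On accessibility of plane sets and differentiation of functions of two real variables. *Proc. Cambridge Philos. Soc.*, 1952.
- L. Devroye, A. Mehrabian, T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.
- K. Falconer. Sets with prescribed projections and Nikodym sets. *Proc. London Math. Soc.*, 1986.
- S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.
- S. Kale, A. Sekhari, K. Sridharan. SGD: the role of implicit regularization, batch-size and multiple-epochs. *NeurIPS*, 2021.
- Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. *ICLR*, 2021.
- Z. Li, T. Wang, J. Lee, S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. *NeurIPS*, 2022.
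- V. Muthukumar, K. Vodrahalli, V. Subramanian, A. Sahai. Harmless interpolation of noisy data in regression. *IEEE JSAIT*, 2020.
- B. Neyshabur, R. Tomioka, N. Srebro. In search of the real inductive bias: on the role of implicit regularization in deep learning. *ICLR Workshop*, 2015.
- L. T. Phong, Y. Aono, T. Hayashi, L. Wang, S. Moriai. Privacy-preserving deep learning via additively homomorphic encryption. *IEEE TIFS*, 2018.
- A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 1999.
- Q. Qian, X. Qian. On the connections between algorithmic regularization and penalization for convex losses. arXiv:1909.03371, 2019.
- N. Razin, N. Cohen. Implicit regularization in deep learning may not be explainable by norms. *NeurIPS*, 2020.
- J. Rudoler, K. Tan, G. Hooker, K. Kording. Estimating implicit regularization in deep learning. arXiv:2605.05436, 2026.
- R. Sonthalia, J. Lok, E. Rebrova. On regularization via early stopping for least squares regression. arXiv:2406.04425, 2024.
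- G. Vardi, O. Shamir. Implicit regularization in ReLU networks with the square loss. *COLT*, 2021.
- B. Woodworth, S. Gunasekar, J. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry, N. Srebro. Kernel and rich regimes in overparametrized models. *COLT*, 2020.
- L. Zhou, D. Sutherland, N. Srebro. On uniform convergence and low-norm interpolation learning. *NeurIPS*, 2020.

## Appendix A. Proof of Lemma 3

### A.1 Venetian blinds

Write $\mathbb R^p=\mathbb R^n\times\mathbb R^q$ with $q=p-n\ge1$, and split $n\times p$ matrices as $[A\ \ B]$ accordingly. In this subsection, norms and Lipschitz constants refer to the maximum norm and its operator norm.

**Lemma 9** (blinds). *Let $\mathcal Q$ be a compact set of matrices $[A\ \ B]$ of rank $n$ with $B\ne0$. There are $\kappa>0$ and a bounded open set $\mathcal O\supset\mathcal Q$ with the following property. Let $r,\gamma>0$, and let $\mathcal G$ be a family of $C^1$ maps $[-r,r]^p\to\mathbb R^n$ whose Jacobians are equicontinuous and take values in $\mathcal O$. Then there is a finite union $K\subset[-r,r]^p$ of $n$-dimensional plates such that:*

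- *(a) $K$ meets the graph $\{(g(v),v):v\in\mathbb R^q\}$ of every $\kappa$-Lipschitz map $g:\mathbb R^q\to\mathbb R^n$ with $\|g(0)\|\le r/2$;*
- *(b) $|G(K)|\le\gamma$ for every $G\in\mathcal G$.*

*Proof.* *A path of slopes.* Fix $[A\ \ B]\in\mathcal Q$. Its kernel and $\{0\}\times\mathbb R^q$ both have dimension $q$, so they have a common complement. This complement is the graph of some $L_0\in\mathbb R^{q\times n}$, and $A+BL_0$ is invertible. Choose $v$ with $Bv\ne0$ and put $a:=(A+BL_0)^{-1}Bv$. Then

$$\det\big(A+B(L_0+tva^\top)\big)=\det(A+BL_0)\,(1+t\,a^\top a).$$

So $L\mapsto\det(A+BL)$ takes both signs.

Two slopes giving opposite signs for one matrix do so for all nearby matrices. By compactness, a finite list of slopes gives both signs for every matrix in a bounded open set $\mathcal O\supset\mathcal Q$. Join these slopes by a polygonal path $L(t)$, $t\in[0,1]$, with $L(0)=0$. Let $\ell\ge1$ be a Lipschitz constant of the path, so that $\|L(t)\|\le\ell$. By the intermediate value theorem,

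$$\text{for every $[A\ \ B]\in\mathcal O$ there is a $t$ such that $A+BL(t)$ is singular.} \tag{5}$$

Set $\kappa:=1/(2\ell)$.

*Tilting one plate.* Fix an integer $m\ge1$. The plate with center $c=(c_u,c_v)$, slope $L$ and radius $s$ is

$$\Pi(c,L,s):=\{c+(h,Lh):\|h\|\le s\}.$$

We give it the weight $(2s)^n$. Suppose that a $\kappa$-Lipschitz graph meets $\Pi(c,L,s)$, and that $\|L'\|\le\ell$ and $\|L'-L\|\le\ell/m$. We claim that the graph meets $\Pi(c,L',(1+1/m)s)$.

Indeed, $g(c_v+Lh)=c_u+h$ for some $\|h\|\le s$. The map $T(h'):=g(c_v+L'h')-c_u$ is a $\frac12$-contraction, and $\|T(h)-h\|\le s/(2m)$. Its fixed point is therefore within $s/m$ of $h$, which proves the claim.

*The construction.* At stage $0$, cut $[-r/2,r/2]^n\times\{0\}$ into equal plates of slope $0$ and radius $s_0\le r/4$. Take $s_0$ so small that

$$\|DG(\theta)-DG(c)\|\le1/m\quad\text{whenever } G\in\mathcal G \text{ and }\|\theta-c\|\le2s_0 . \tag{6}$$

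At stage $j=1,\dots,m$, cut every plate of stage $j-1$ into equal subplates. Keep the center of each subplate, change its slope to $L(j/m)$, and multiply its radius by $1+1/m$. Cut finely enough that the new common radius satisfies $s_j\le s_{j-1}/(2\ell m)$. Let $K$ be the union of the plates of stage $m$.

Every point of a stage-$i$ plate is within $\ell s_i$ of its center, which lies on its parent. So all descendants of a stage-$j$ plate stay within distance

$$\sum_{i>j}\ell s_i\le s_j/m \tag{7}$$

of that plate. In particular, the descendants of a stage-$0$ plate stay within $2s_0$ of its center, and $K\subset[-r,r]^p$. At any stage, their total weight is at most $(1+1/m)^m\le 3$ times the weight of that plate.

A graph as in (a) meets stage $0$ at $(g(0),0)$. By the tilting claim it meets every later stage. This proves (a).

*The volume bound.* Fix $G\in\mathcal G$ and a stage-$0$ plate with center $c$. Write $DG(c)=[A\ \ B]$. By (5), choose $t$ such that $H:=A+BL(t)$ is singular, and choose $j$ with $|t-j/m|\le1/m$.

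Consider a stage-$j$ descendant with center $c'$. By (7), every point of $K$ descending from it has the form

$$\theta=c'+(h,L(j/m)h)+z,\qquad\|h\|\le s_j,\quad\|z\|\le s_j/m.$$

By (6) and the mean value inequality,

$$\|G(\theta)-G(c')-Hh\|\le Cs_j/m.$$

Here and below, $C$ denotes constants depending only on $n$, $\ell$ and $\mathcal O$. The vectors $Hh$ lie in a hyperplane and have norm at most $Cs_j$. So the images of these points fill a volume of at most $C(2s_j)^n/m$.

Sum over the stage-$j$ descendants, and then over the stage-$0$ plates, whose weights add up to $r^n$. This gives $|G(K)|\le 3Cr^n/m$. Taking $m$ large proves (b). ∎

### A.2 Assembling the blinds

*Reduction to a compact set.* By Sard's theorem and Assumption 1, $y$ is almost surely a regular value of every branch $F_X^\pi$. The exceptional set is $\sigma$-compact, hence measurable. By Lusin's theorem, there is a compact set $\mathcal C\subset\Omega_n$ of such datasets, of probability at least $1-\delta/2$, on which $\mathcal A$ is continuous. The set $\mathcal C_+:=\{S\in\mathcal C:\mathcal A(S)\ne\perp\}$ is also compact.

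*The local construction.* Fix $S_0=(X_0,y_0)\in\mathcal C_+$ and an identifying point $\theta_0\in B(\mathcal A(S_0),\epsilon/3)$. Choose orthonormal coordinates centered at $\theta_0$ in which $\ker DF_{X_0}(\theta_0)=\{0\}\times\mathbb R^q$. Define the compact sets

$$\mathcal D:=\{S\in\mathcal C:\ \mathcal A(S)=\perp\ \text{ or }\ \|\mathcal A(S)-\mathcal A(S_0)\|\ge\epsilon/3\},$$

$$\mathcal Q:=\{DF^\pi_X(\theta_0):\ (X,y)\in\mathcal D,\ F^\pi_X(\theta_0)=y\}.$$

Each matrix in $\mathcal Q$ has rank $n$, since $y$ is a regular value. Its kernel differs from $\{0\}\times\mathbb R^q$ by Assumption 2(b), so its second block is nonzero. Let $\kappa$ and $\mathcal O$ be given by Lemma 9.

Let $\mathcal G_r$ consist of the branches $F_X^\pi$, with $(X,y)\in\mathcal D$, that take the value $y$ somewhere in $[-r,r]^p$. Their Jacobians are equicontinuous on this cube because $\mathcal D$ is compact. For sufficiently small $r$, three statements hold.

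1. The cube lies in $B(\theta_0,\epsilon/3)$.
2. On the cube, the Jacobians of all maps in $\mathcal G_r$ lie in $\mathcal O$. Otherwise, letting $r\to0$ along a subsequence with convergent datasets and fixed $\pi$ would give an element of $\mathcal Q$ outside $\mathcal O$.
3. For all $S$ in an open neighborhood $\mathcal U$ of $S_0$, the set $M_S$ contains the graph of a $\kappa$-Lipschitz map $g_S:[-r,r]^q\to\mathbb R^n$ with $\|g_S(0)\|_\infty\le r/2$. Indeed, by Assumption 2(a), the implicit function theorem gives a smooth solution $u=g_S(v)$ whose value and $v$-derivative vanish at $(v,S)=(0,S_0)$.

Extend $g_S$ to $\mathbb R^q$ by clipping its argument to $[-r,r]^q$. For every $\gamma>0$, Lemma 9 now gives a set $K\subset[-r,r]^p$ that meets $M_S$ for all $S\in\mathcal U$. Moreover, for each $X$,

$$\big|\{y:(X,y)\in\mathcal D,\ M_{(X,y)}\cap K\ne\emptyset\}\big|\le\nu^n\gamma, \tag{8}$$

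since each such $y$ lies in $F^\pi_X(K)$ for a branch in $\mathcal G_r$. The neighborhood $\mathcal U$ does not depend on $\gamma$.

*The union.* Cover $\mathcal C_+$ by finitely many neighborhoods $\mathcal U_1,\dots,\mathcal U_I$, with associated sets $\mathcal D_i$. The law $\mu_n$ is absolutely continuous with respect to the product of its $X$-marginal and Lebesgue measure. So for small enough $\gamma$, every Borel set whose sections in $y$ have volume at most $I\nu^n\gamma$ has probability at most $\delta/2$. Build $K_1,\dots,K_I$ with this $\gamma$, and let $K$ be their union.

By (8), with probability at least $1-\delta$ we have $S\in\mathcal C$, and $M_S\cap K_i=\emptyset$ whenever $S\in\mathcal D_i$. Consider such an $S$. If $\mathcal A(S)=\perp$, then $S$ lies in every $\mathcal D_i$, so $M_S$ misses $K$. Otherwise $S$ lies in some $\mathcal U_i$, so $M_S$ meets $K$. In that case, any $\theta\in M_S\cap K_j$ forces $S\notin\mathcal D_j$, and the triangle inequality gives $\|\theta-\mathcal A(S)\|<\epsilon$. ∎

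## Appendix B. Proof of Proposition 4

Rescaling $(x,y)$ does not change the output. So $\mathcal A$ is invariant, and Assumption 2 holds as in the proof of Theorem 7.

*The first claim.* For $j\in\mathbb Z/4$, let $S_j$ be obtained from $S$ by rotating $x$ by $j\pi/2$. Each $S_j$ has the law of $S$. Almost surely, $\mathcal A(S_j)$ lies in $M_{S_{j+1}}$ and differs from $\mathcal A(S_{j+1})$. If $R$ selected the output uniquely on all four datasets, then $R(\mathcal A(S_{j+1}))<R(\mathcal A(S_j))$ would hold around a cycle. So $R$ succeeds on at most three of them, and its success probability is at most $3/4$.

*The second claim.* Suppose that $R$ is continuous and coercive, and $\epsilon$-imitates $\mathcal A$ almost surely. Any $S$ with $x\neq0$ is a limit of datasets $S_i$ on which $R$ succeeds. Their minimizers have a limit point $\theta\in M_S$ with $\|\theta-\mathcal A(S)\|\le\epsilon$. Every point of $M_S$ is a limit of points of $M_{S_i}$, so $\theta$ minimizes $R$ on $M_S$.

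Take a sublevel set $C$ of $R$ containing $B(0,2\epsilon)$. Put $x_\varphi:=(\cos\varphi,\sin\varphi)$ and $h(\varphi):=\max_{\theta\in C}x_\varphi^\top\theta\ge2\epsilon$. The solution line of the dataset $(x_\varphi,h(\varphi))$ meets $C$, so its minimizers lie in $C$. Let $\theta_\varphi$ be one within distance $\epsilon$ of the output. Then $h(\psi)\ge x_\psi^\top\theta_\varphi$ for all $\psi$, with equality at $\psi=\varphi$. Wherever $h$ is differentiable, this gives

$$h'(\varphi)=(x_\varphi^\perp)^\top\theta_\varphi\ge h(\varphi)-\epsilon\ge\epsilon.$$

This is impossible for a periodic Lipschitz function. ∎

## Appendix C. Proof of Theorem 5

We use two standard facts. A real-analytic function on a Euclidean space that is not identically zero is nonzero almost everywhere. The zero set of a real-analytic map is a countable union of smooth submanifolds (see Bierstone and Milman, 1988).

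**Lemma 10** (trisecants). *Let $\phi:\mathbb R^d\to\mathbb R^p$ be real analytic, with image spanning at least $n+d+1$ dimensions. Suppose that $\phi,\partial_1\phi,\dots,\partial_d\phi$ are linearly independent at some point. Then for almost every $X=(x_1,\dots,x_n)$, the vectors $\phi(x_i)$ are linearly independent, and every $\phi(z)$ in their span is a multiple of one of them.*

*Proof.* Let $T(x)$ be the span of the partial derivatives of $\phi$ at $x$, and let $\Lambda(X)$ be the span of the $\phi(x_i)$. Choosing the points one at a time, we can achieve

$$\dim\big(T(x_1)+\Lambda(X)\big)=n+d. \tag{9}$$

By analyticity, (9) holds on an open set of full measure. This gives independence, and finishes the case $n=1$.

Suppose that the second claim fails on a set of positive measure. After relabeling, the set

$$\Big\{(X,z,c):\ \phi(z)=\sum_ic_i\phi(x_i),\ c_1c_2\ne0\Big\}$$

has a projection to $X$ of positive measure. It is a countable union of manifolds. By Sard's theorem, the projection is a submersion at some point of one of them. Hence there are smooth solutions $z(X)$ and $c(X)$ on an open set. Shrink this set to a product of balls on which (9) holds.

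Differentiating the equation in $x_1$ and in $x_2$ shows that $T(x_1)$ and $T(x_2)$ both lie in $T(z)+\Lambda(X)$. This space has dimension at most $n+d$, so by (9) it equals $T(x_1)+\Lambda(X)$.

Now fix all points except $x_2$, and put $V:=T(x_1)+\operatorname{span}\{\phi(x_i):i\ne2\}$. Let $\psi$ be the projection of $\phi$ onto $V^\perp$. On a ball, $\psi$ is nonzero by (9), and its partial derivatives are multiples of $\psi$. So $\psi/\|\psi\|$ is constant there. By analyticity, the whole image of $\psi$ lies on one line. The image of $\phi$ then spans at most $\dim V+1=n+d$ dimensions, a contradiction. ∎

*Proof of Theorem 5.* Put $\phi_\theta(x):=\nabla_\theta f_\theta(x)$, $\xi_\theta(x):=\nabla_bf_\theta(x)$ and $\bar x:=(x,1)$. By (4), the block of $\phi_\theta(x)$ belonging to $(W,b)$ is

$$\xi_\theta(x)\,\bar x^\top. \tag{10}$$

At a point where $\xi_\theta(x)\ne0$, this has two consequences.

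- If $\phi_\theta(z)=c\,\phi_\theta(x)$ with $c\ne0$, then $z=x$. The last column of (10) gives $\xi_\theta(z)=c\,\xi_\theta(x)$, and the other columns then give $z=x$.
- The vector $\phi_\theta(x)$ and its $d$ partial derivatives in $x$ are independent. Suppose that $\alpha\phi_\theta+\partial_w\phi_\theta=0$ for a direction $w$. Then $(\alpha\xi_\theta+\partial_w\xi_\theta)\bar x^\top+\xi_\theta\,(w,0)^\top=0$. The last column shows that the first term vanishes. Hence $w=0$ and $\alpha=0$.

*Almost every pair is good.* By the capacity hypothesis, Fubini's theorem and Sard's theorem, some Jacobian on $N+d+1$ inputs has full row rank. In particular, $p>N$. By analyticity, the image of $\phi_\theta$ spans at least $N+d+1$ dimensions for almost every $\theta$. Also, $\xi$ is not identically zero, since otherwise the model would ignore its input and violate the capacity hypothesis. So Lemma 10 applies to $\phi_\theta$ for almost every $\theta$.

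Call $(\theta,X)$ *good* if all $\xi_\theta(x_i)$ are nonzero and the conclusions of Lemma 10 hold for $\phi_\theta$ and $X$. The remaining pairs form a $\sigma$-compact set, which is null by Fubini's theorem.

*Good points are dense in almost every solution set.* Apply the coarea formula and Sard's theorem to the map $(\theta,X)\mapsto(X,F_X(\theta))$. For almost every $S$, the set $M_S$ is empty or a manifold of dimension $p-n$, and its points that are not good have $(p-n)$-dimensional measure zero. Let $\Omega_n$ be a Borel set of full measure consisting of such datasets. For $S\in\Omega_n$, every point of $M_S$ is a limit of good points.

*Good points are identifying.* Let $\theta\in M_S$ be good. Then Assumption 2(a) holds. Suppose that $\theta\in M_{S'}$ and that the two Jacobians have the same kernel. The $n$ vectors $\phi_\theta(x_j')$ then form a basis of the span of the $\phi_\theta(x_i)$. Each is a nonzero multiple of a different $\phi_\theta(x_i)$, so $X'$ is a permutation of $X$. Both sets of labels are values of $f_\theta$, so $S'$ is a permutation of $S$. Symmetry of $\mathcal A$ gives Assumption 2(b).

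Theorem 2 now applies. For the last claim, use parts 2 and 3 with standard Gaussian $\mu_n$. The exceptional sets are Lebesgue null, so they are null for every law with a density. ∎

## Appendix D. Proof of Theorem 6

Let $\Omega_n$ be the set of datasets with distinct inputs.

*The first case.* We show that a nondegenerate point $\theta\in M_S$ is identifying. Write $\xi_i:=\nabla_bf_\theta(x_i)$. The model is smooth near each $(\theta,x_i)$. The blocks $\xi_i\bar x_i^\top$ are independent, so Assumption 2(a) holds.

Suppose that a branch $F^\pi_{X'}$ takes the value $y'$ at $\theta$ and has the same kernel as $DF_X(\theta)$. Its $j$-th Jacobian row is then a nonzero combination $\sum_ic_i\nabla_\theta f_\theta(x_i)$. The first-layer block of that row also has the form (10), so

$$\sum_ic_i\,\xi_i\bar x_i^\top=\xi'\,\bar x_j'^{\top}$$

for some vector $\xi'$. Multiplying by vectors dual to the $\xi_i$ shows that each $c_i\bar x_i$ is a multiple of $\bar x'_j$. The inputs are distinct, so exactly one $c_i$ is nonzero, and $x_j'=x_i$.

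Every piece has derivative $1$ in the output bias, so this $c_i$ equals $1$. Every piece is also linear in the parameters of the output layer, so equal gradients give equal values. Thus $y_j'=y_i$. Since the rows are independent, $S'$ is a permutation of $S$. This proves Assumption 2(b).

*The second case.* We show that the output is a limit of nondegenerate interpolators. Choose a direction $w$ with distinct projections $t_i:=w^\top x_i$. Order the examples and choose thresholds so that $\beta_1<t_1<\beta_2<\dots<\beta_n<t_n$. Both matrices $[(t_i-\beta_j)_+]$ and $[\mathbf 1\{t_i>\beta_j\}]$ are triangular and invertible.

For small $\eta>0$ and each $j\le n$, give two idle units the preactivation $\eta(w^\top x-\beta_j)$ and the output weights $\eta$ and $-\eta$. The predictions do not change. Perturb the biases of all other hidden units by $O(\eta^3)$ so that no preactivation vanishes on a training input. This changes the predictions by $O(\eta^3)$.

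Since the first matrix is invertible, we can restore interpolation by changing the weights $-\eta$ by $O(\eta^2)$. On the units with output weight $\eta$, the vectors $\xi_i$ form $\eta$ times the second matrix, so they are independent. The resulting interpolator is nondegenerate and tends to $\mathcal A(S)$ as $\eta\to0$. ∎

## Appendix E. Proof of Corollary 8

*An invariant interpolator.* Write $X=[X_h\ \ X_t]$, and suppose that $X_t$ has rank $n$. Let $V$ be obtained by applying Gram–Schmidt to the rows of the reduced row echelon form of $X_t$. Then $VV^\top=I$, and $V$ depends only on the row space of $X_t$. Let $G$ be the invertible matrix with $GX_t=V$. Define

$$\tilde S:=(GX_h,Gy),\qquad u:=\mathcal B(\tilde S),\qquad\mathcal A(S):=\big(u,\ V^\top G(y-X_hu)\big).$$

Set $\mathcal A=\perp$ on all other datasets. We have $GX\mathcal A(S)=Gy$, so $\mathcal A$ interpolates.

Two full-rank datasets with the same solution set differ by multiplication on the left by an invertible matrix. Such a multiplication changes neither $V$ nor $\tilde S$, so $\mathcal A$ is invariant. Apply Theorem 7 with a standard Gaussian law on datasets. This gives a bounded Borel function $R$ that $\epsilon$-imitates $\mathcal A$ on Lebesgue-almost every dataset, and hence almost surely for every problem in $\mathbb G$.

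*Its risk.* The tail of $\mathcal A(S)$ has squared norm $n\mathcal L_{\tilde S}(u)$. Since $x_t$ is independent of $(x_h,y)$,

$$\mathcal E(\mathcal A(S))\le\mathcal E(u)+n\tau\,\mathcal L_{\tilde S}(u).$$

Replacing $\mathcal A(S)$ by $\hat w$ adds at most $\epsilon\sqrt{\|\Sigma\|}$ to $\sqrt{\mathcal E}$.

*The coupling.* It remains to bound the total variation distance between $\tilde S$ and $S'$. Let $\Gamma$ be the covariance of $(x_h,y)$. Given $X_t$, the matrix $\tilde S$ is centered Gaussian with covariance $C_1:=GG^\top\otimes\Gamma$, while $S'$ has covariance $C_2:=I\otimes\Gamma$.

By Devroye et al. (2018, Theorem 1.1), the distance between these Gaussians is at most $3/2$ times the Euclidean norm of the vector of eigenvalues of $C_1^{-1}C_2-I$. The matrix $(GG^\top)^{-1}$ has the same eigenvalues as $(G^\top G)^{-1}=X_tX_t^\top$. Moreover,

$$\mathbb E\|X_tX_t^\top-I\|_F^2=(n^2+n)\operatorname{tr}(\Sigma_t^2)\le2n^2\tau.$$

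Averaging over $X_t$ bounds the distance by $\frac32\sqrt{2(k+1)n^2\tau}\le3n\sqrt{k\tau}$. A maximal coupling of $\tilde S$ and $S'$ finishes the proof. ∎
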